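# A short proof of global convergence for the continuation method with the trusty time-stepping scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ptctr method of Luo, Lv and Sun solves optimization problems with linear equality constraints by following the projected gradient flow with an adaptive time step. Its convergence theorem states that the projected gradients tend to zero along a subsequence. This article gives a short, direct proof. The definiteness test of the method bounds the predicted reduction from below by one quadratic form, and this form controls both the Taylor error and the projected gradient. The proof needs no Powell-type estimate, subsequence or infinite series. It also shows that the whole sequence of projected gradients tends to zero, and that the Hessian need not be Lipschitz continuous.

## 1 Introduction

This article concerns the minimization of a smooth function on an affine subspace,

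$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Luo, Lv and Sun [4] meet this problem in visual-inertial navigation and solve it by a continuation method called Ptctr. They assume that $f$ is twice continuously differentiable with a Lipschitz continuous Hessian, and that the constrained level set and the quasi-Newton matrices $B_k$ are bounded. Their main theorem states that the projected gradients $p_k$ then satisfy $\liminf_{k\to\infty}\|p_k\|=0$.

Their proof rests on an estimate in the style of Powell [7]: the reduction predicted for the trial step $s_k$ is at least

$$
\tfrac12\|p_k\|\min\bigl\{\|s_k\|,\ \|p_k\|/(3\|B_k\|)\bigr\}. \tag{2}
$$

This estimate causes most of the work. It is derived by minimizing an auxiliary function and separating two cases. When the Taylor error is divided by it, $\|p_k\|$ remains in the denominator. The resulting bound on the time steps therefore requires a positive lower bound on $\|p_k\|$, and the theorem is reached by contradiction.

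We know of no other proof for Ptctr itself, but several related iterations have been analyzed. Higham [2] treats the linearized implicit Euler method without constraints. Luo, Lv and Xiao [5] and Luo and Xiao [6] treat other continuation methods for (1). Ueda and Yamashita [10], Tankaria, Sugimoto and Yamashita [9], and Kanzow and Steck [3] study unconstrained regularized methods, whose parameter plays the role of the reciprocal time step.

In order to avoid (2), we observe that the definiteness test of Ptctr makes the regularized quadratic model an upper bound for the projected one. This gives a bound on the predicted reduction in one line. We then bound the regularization parameter by the familiar argument used in [9, 10], and convergence follows by looking ahead to the next accepted step.

Section 2 recalls the method, and Section 3 contains the complete proof. Section 4 compares it with the earlier arguments, and Section 5 concludes.

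## 2 The Continuation Method and Its Time-stepping Scheme

The material of this section comes from [4]. Norms are Euclidean for vectors and spectral for matrices.

### 2.1 The Trial Step

Let $P$ be the orthogonal projection onto the null space of $A$, so that $P=P^T$, $AP=0$ and $\|P\|\le1$. Ptctr first replaces a rank-deficient or inconsistent system $Ax=b$ by a full-rank system describing its least-squares solutions, and projects the initial point onto that set. We take this as done, so $Ax_0=b$.

Given the iterate $x_k$, a symmetric matrix $B_k$ and a time step $\Delta t_k>0$, we write

$$
f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad p_k=Pg_k,\quad \tau_k=1/\Delta t_k,\quad H_k=\tau_kI+B_k .
$$

A linearized implicit Euler step for the projected gradient flow $dx/dt=-P\nabla f(x)$ [8], followed by a projection, gives the trial step $s_k$:

$$
H_kd_k=-p_k,\qquad s_k=Pd_k. \tag{3}
$$

This step is computed only when the following test is passed:

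$$
H_k\succ0\quad\text{and}\quad H_k\succ PB_kP. \tag{4}
$$

### 2.2 The Trusty Time-stepping Scheme

The reduction predicted by the quadratic model, and the ratio of the actual reduction to it, are

$$
\operatorname{pred}_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad
\rho_k=\frac{f_k-f(x_k+s_k)}{\operatorname{pred}_k}. \tag{5}
$$

The time step is doubled, kept or halved according to the distance of $\rho_k$ from one. In terms of $\tau_k$, the rule is

$$
\tau_{k+1}=\begin{cases}
\tau_k/2, & |1-\rho_k|\le 1/4,\\
\tau_k, & 1/4<|1-\rho_k|<3/4,\\
2\tau_k, & |1-\rho_k|\ge 3/4.
\end{cases} \tag{6}
$$

**Algorithm 1 (the Ptctr method).** Take a feasible $x_0$, a number $\tau_0>0$, a tolerance $\epsilon\ge0$, $B_0=I$ and $\eta_a=10^{-6}$. For $k=0,1,\ldots$, as long as $\|p_k\|>\epsilon$, do the following.

1. If (4) holds, compute $s_k$ and $\rho_k$ from (3) and (5). Otherwise put $\rho_k=-1$.
2. If $\rho_k>\eta_a$, *accept*: put $x_{k+1}=x_k+s_k$ and obtain $B_{k+1}$ by the BFGS update. Otherwise *reject*: put $x_{k+1}=x_k$ and $B_{k+1}=B_k$.
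3. Obtain $\tau_{k+1}$ from (6).

The choice in [4] is $\tau_0=\max\{100,\|p_0\|\}$. The analysis below allows any $\tau_0>0$ and any bounded sequence of symmetric matrices $B_k$, definite or not.

## 3 Algorithm Analysis

In this section we estimate the predicted reduction, bound the time steps, and deduce convergence. Throughout, we assume that $f$ is twice continuously differentiable, and that the matrices $B_k$ and the level set

$$
S_f=\{x:\ f(x)\le f_0,\ Ax=b\}
$$

are bounded. The points within distance one of $S_f$ form a compact set. Hence we can fix a constant $M\ge\tau_0$ such that

$$
\|B_k\|,\ \|\nabla f(x)\|,\ \|\nabla^2f(x)\|\le M
\quad\text{for all $k$ and all $x$ with }\operatorname{dist}(x,S_f)\le1. \tag{7}
$$

**Lemma 1.** *At every iteration that passes the test (4),*

$$
\operatorname{pred}_k\ \ge\ \tfrac12d_k^TH_kd_k\ =\ \tfrac12p_k^TH_k^{-1}p_k\ >\ 0. \tag{8}
$$

*Consequently, $f_k$ is nonincreasing and every iterate lies in $S_f$.*

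**Proof.** By (3), $-g_k^Ts_k=-p_k^Td_k=d_k^TH_kd_k$. By (4), $s_k^TB_ks_k\le d_k^TH_kd_k$. Together with $H_k\succ0$ and $p_k\ne0$, these give (8). Thus every accepted step decreases $f$, and it preserves feasibility because $AP=0$. ∎

We use the first form of the bound (8) to keep the time steps away from zero.

**Lemma 2.** *We have $\tau_k\le8M$, and hence $H_k\preceq9MI$, for all $k$.*

**Proof.** Consider an iteration with $\tau_k\ge4M$. Then $H_k\succeq3MI\succ PB_kP$, so (4) holds, and $\|s_k\|\le\|d_k\|\le\|p_k\|/(3M)<1$. Thus (7) applies on the segment from $x_k$ to $x_k+s_k$. By Taylor's theorem and (8), for some $\xi$ on this segment,

$$
|1-\rho_k|=\frac{\bigl|s_k^T\bigl(\nabla^2f(\xi)-B_k\bigr)s_k\bigr|}{2\operatorname{pred}_k}
\le\frac{2M\|d_k\|^2}{3M\|d_k\|^2}<\frac34. \tag{9}
$$

By (6), $\tau_k$ can therefore increase only when it is below $4M$, and then only by the factor two. Since $\tau_0\le M$, it never exceeds $8M$. ∎

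The second form of the bound (8) now gives global convergence.

**Theorem 1.** *Assume that $f$ is twice continuously differentiable, and that $S_f$ and the matrices $B_k$ are bounded. If Algorithm 1 generates an infinite sequence $\{x_k\}$, then*

$$
\lim_{k\to\infty}\|P\nabla f(x_k)\|=0.
$$

**Proof.** By Lemma 1 and the compactness of $S_f$, the values $f_k$ decrease to a finite limit $f_*$. A rejection leaves the iterate unchanged and doubles $\tau_k$. By Lemma 2, for every $k$ there is therefore a first accepted iteration $j\ge k$, and $x_j=x_k$. From (8) and $0\prec H_j\preceq9MI$, we obtain

$$
f_k-f_*\ \ge\ f_j-f_{j+1}\ \ge\ \eta_a\operatorname{pred}_j\ \ge\ \frac{\eta_a}{18M}\|p_k\|^2. \tag{10}
$$

The left-hand side tends to zero. ∎

Theorem 1 contains the theorem of [4], since it omits one hypothesis and replaces the lower limit by a limit. It also shows that the algorithm stops for every $\epsilon>0$. If it stops with $\epsilon=0$, the last iterate is already stationary.

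**Remark 1.** The two lemmas also bound the number $N$ of iterations performed when $\epsilon>0$, by the usual count of successful and unsuccessful steps (see, for example, [1]). Every iteration satisfies

$$
f_k-f_{k+1}\ \ge\ \frac{\epsilon^2}{144M}\Bigl(1-\log_2\frac{\tau_{k+1}}{\tau_k}\Bigr).
$$

Indeed, the right-hand side vanishes if $\tau_k$ is doubled. Otherwise the bracket is at most two, while $\rho_k>1/4$ and $\operatorname{pred}_k\ge\epsilon^2/(18M)$. Summing over $k<N$ and using $\tau_N\le8M$ gives

$$
N\ \le\ \frac{144M\,\bigl(f_0-\min_{S_f}f\bigr)}{\epsilon^2}+\log_2\frac{8M}{\tau_0}.
$$

## 4 Comparison with Earlier Proofs

### 4.1 Continuation Methods

Inequality (8) is implicit in the opening identity of the proof of [4, Lemma 1], which goes on to convert that identity into (2). We keep the quadratic form instead. The step length then cancels in (9), and the bound on the ratio does not involve the gradient. This removes:

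- the auxiliary function and its two cases;
- the chain of constants depending on a lower bound for $\|p_k\|$;
- the final passage from small predicted reductions to small steps and back to small gradients.

The shortest related analysis that we know is that of Luo, Lv and Xiao [5, Section 3]. It concerns an explicit method, in which the time step only rescales a direction given by a uniformly positive definite matrix, so it does not cover (3). Its time-step bound is also independent of $\|p_k\|$. That bound is obtained by expressing both the Taylor error and the model reduction through $\|p_k\|^2$, using upper and lower eigenvalue bounds. The proof then extracts the accepted steps and sums a series. Here the cancellation in (9) replaces these conversions, and the single step in (10) replaces the subsequence and the series.

### 4.2 Regularized Quasi-Newton Methods

The mechanism of Lemma 2 is not new. Tankaria, Sugimoto and Yamashita [9, Lemmas 3.5 and 3.6], building on [10], compare the Taylor error with $\|d_k\|^2$ on a compact neighborhood of the level set and so bound their regularization parameter. Their method has no constraints, and its model already contains the regularization. After their eigenvalue estimates, they use five lemmas and a contradiction to obtain a lower limit of zero. Lemma 1 makes this mechanism available for the projected step and the unregularized, possibly indefinite model of Ptctr.

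For $P=I$, inequality (8) follows from the identity in Kanzow and Steck [3, equation (8)]. Their analysis does not need a bounded level set, but it relies on an angle test that Ptctr does not perform. They reach the full limit through three arguments by contradiction [3, Lemma 3.3, Theorems 3.4 and 3.5]. In the present setting, (10) gives the full limit at once.

## 5 Conclusion and Future Work

The global convergence of Ptctr follows from the single bound (8). Written in terms of $d_k$, it keeps the time steps away from zero. Written in terms of $p_k$, it bounds the squared projected gradient by a multiple of the remaining decrease of $f$. As in [4], the boundedness of the BFGS matrices is a hypothesis. It would be useful to know for which nonconvex objectives it can be removed.
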